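# Recession Directions and Minimal Coercivity Conditions for Quasimonotone Variational Inequalities in Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In finite dimensions, solvability of a quasimonotone variational inequality can be established by inspecting the recession directions of the feasible set. In infinite dimensions this ray test fails, and it is usually repaired by a compactness or semicoercivity assumption. We look for the minimal assumption in reflexive Banach spaces.

For a quasimonotone, upper sign-continuous map with nonempty, convex, weakly compact values, we give a condition which makes the test valid on every closed convex set with nonempty interior relative to the domain. The condition is also necessary if the map is pseudomonotone, or if it has no trivial solutions and a separable domain. For single-valued, hemicontinuous, pseudomonotone maps on the whole space, a second condition characterizes validity on all closed convex sets.

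For bounded monotone linear operators with arbitrary right-hand side, the two conditions become the Fredholm property and coercivity on a subspace of finite codimension. For nonzero quasimonotone continuous polynomial maps on the whole space, the first one is a linear inf-sup condition. We deduce that a monotone continuous polynomial map vanishing at the origin is bijective if and only if it satisfies the inf-sup condition on the whole space.

**Key Words.** Variational inequalities, quasimonotone maps, coercivity conditions, recession cones, inf-sup condition, exceptional families of elements.

## 1 Introduction

Crouzeix (Ref. 1) showed that a finite-dimensional pseudomonotone variational inequality problem (VIP), with map $T$ and feasible set $K$, has a nonempty bounded solution set exactly when the cone

$$R(K)=\{v\in K^\infty:\ \langle \eta,v\rangle\le 0\ \text{ for all } \eta\in T(K)\}$$

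is trivial. Here $K^\infty$ is the recession cone of $K$. This test deals with one ray at a time and requires no estimate.

In a reflexive space the test is false. The set $K=\{x\in\ell^2:|x_k|\le k\text{ for all }k\}$ has interior points and contains no ray, yet the constant map $T=(1/k)_k$ has no solution on it. Accordingly, the minimal coercivity conditions of Daniilidis and Hadjisavvas (Ref. 2) and of Bianchi, Hadjisavvas and Schaible (Ref. 3) ask for one radius which works in all directions. The obstruction to solvability obtained in Ref. 3 is an exceptional family of elements rather than a ray.

Many authors have recovered the test under assumptions which keep normalized unbounded sequences from converging weakly to zero. One may assume that the map is semicoercive (Refs. 4-5), or impose a compactness property on such sequences (Refs. 6-8). One may also assume that the barrier cone of $K$ has interior points, as He does (Ref. 9).

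For sets and for minimization problems, assumptions of this kind are well understood. Adly, Ernst and Théra studied well-positioned sets and converses to Dieudonné's closedness theorem (Refs. 10-11). Marinacci and Montrucchio used finitely well-positioned sublevel sets to characterize the existence of minimizers (Ref. 12). These works are the closest to ours, and the idea of localizing boundedness in the weak topology comes from this line of research. A quasimonotone map, however, has no sublevel sets. To our knowledge, the maps for which the test is valid have not been characterized.

In this paper we give such characterizations. Minimality always refers to a fixed map and a whole family of feasible sets. After the preliminary Section 2, Section 3 treats the sets with nonempty interior relative to the domain of $T$, which include the domain itself. We introduce a condition (W) and show that it is sufficient for multivalued quasimonotone maps, under the weak continuity assumption of Ref. 3. It is also necessary, under a hypothesis which holds for all pseudomonotone maps. Section 4 treats arbitrary closed convex sets, for single-valued pseudomonotone maps on the whole space.

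The next two sections make the conditions explicit. For monotone maps, (W) holds as soon as the problem on the domain is solvable for some ball of right-hand sides (Section 5). Thus it covers skew isomorphisms, which are not coercive in any direction. For polynomial and entire maps, (W) is an inf-sup condition (Section 6). This yields a Browder-Minty theorem for polynomial maps in which coercivity is replaced by a necessary and sufficient linear condition. Finally, Section 7 shows that under (W) the exceptional families of an unsolvable complementarity problem always determine a ray.

## 2 Notation and Preliminary Results

Throughout, $X$ is a real reflexive Banach space and $D\subseteq X$ is nonempty, closed and convex. The map $T:D\rightrightarrows X^*$ has nonempty, convex, weakly compact values. It is always assumed to be:

(i) *quasimonotone*: if $\xi\in T(x)$, $\eta\in T(y)$ and $\langle\xi,y-x\rangle>0$, then $\langle\eta,y-x\rangle\ge0$;

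(ii) *upper sign-continuous*: if $\langle\zeta,y-x\rangle\ge0$ for all $z$ in the open segment $(x,y)$ and all $\zeta\in T(z)$, then $\langle\xi,y-x\rangle\ge0$ for some $\xi\in T(x)$.

Upper hemicontinuous maps satisfy (ii). The map is *pseudomonotone* if the conclusion in (i) is always a strict inequality.

The letter $K$ denotes a nonempty closed convex subset of $D$, and $B(x,r)$ is a closed ball. We put $K_r=K\cap B(0,r)$. The solution sets of the VIP and of the Minty problem are

$$S(K)=\{x\in K:\ \forall y\in K,\ \exists\xi\in T(x),\ \langle\xi,y-x\rangle\ge0\},$$
$$S_M(K)=\{x\in K:\ \forall y\in K,\ \forall\eta\in T(y),\ \langle\eta,y-x\rangle\ge0\}.$$

We write $x\in S_{LM}(K)$ if $x\in S_M(K\cap B(x,\delta))$ for some $\delta>0$.

**Proposition 2.1** (See Ref. 3, Proposition 2.1.) One has $S_{LM}(K)\subseteq S(K)$, and $\xi$ in the definition of $S(K)$ can be chosen independently of $y$. If $T$ is pseudomonotone, then $S(K)=S_M(K)=S_{LM}(K)$.

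A point $x\in D$ is a *node*, or trivial solution, if some element of $T(x)$ is constant on $D$. A point $e\in D$ is an *inner point* if every $f\in X^*$ which attains its minimum over $D$ at $e$ is constant on $D$. Inner points exist if $D$ has interior points or is separable (Ref. 13). The barrier cone $\operatorname{bar}D$ consists of the functionals which are bounded above on $D$.

We call $K$ *thick* if $D\cap B(x,\delta)\subseteq K$ for some $x\in K$ and $\delta>0$. We say that *the ray test is valid on $K$* if the following implication holds:

$$R(K)\text{ is a linear subspace}\ \Rightarrow\ S(K)\ne\emptyset .$$

Allowing subspaces other than $\{0\}$ leaves room for unbounded solution sets.

The following observation, and part (i) of Lemma 2.1, come from Aussel and Hadjisavvas (Ref. 14).

**Remark 2.1** Let $z\in K$ be a convex combination of $y_1,\dots,y_m\in D$. Suppose that, for all $z'\in K$ near $z$ and all $\zeta\in T(z')$,

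$$\langle\zeta,z'-y_i\rangle\ge0,\qquad i=1,\dots,m.\tag{1}$$

Averaging gives $\langle\zeta,z'-z\rangle\ge0$, so $z\in S_{LM}(K)$. By quasimonotonicity, (1) holds for the index $i$ whenever $\langle\eta,z-y_i\rangle>0$ for some $\eta\in T(y_i)$.

A sequence $(x_k)\subseteq K$ is called *escaping* for $K$ if $\|x_k\|\to\infty$, $x_k/\|x_k\|\rightharpoonup0$, and, for each $r$ and all sufficiently large $k$,

$$\langle\eta,x_k-y\rangle\le0,\qquad\forall y\in K_r,\ \forall\eta\in T(y).\tag{2}$$

Given such a sequence, a point $x$ and $t>0$, we will use the points

$$q_k=x+\sigma_k(x_k-x),\qquad\sigma_k=t/\|x_k-x\|.\tag{3}$$

They satisfy $\sigma_k\to0$, $\|q_k-x\|=t$ and $q_k\rightharpoonup x$.

**Lemma 2.1** Suppose that $S(K)=\emptyset$.

(i) If $K_r\neq\emptyset$, then $S_M(K_r)$ is nonempty and its elements have norm $r$.

(ii) Let $r_k\to\infty$, $x_k\in S_M(K_{r_k})$ and $x_k/r_k\rightharpoonup v$. Then $v\in R(K)$. If also $-v\in R(K)$, then $(x_k-r_kv)$ is escaping for $K$.

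**Proof.** (i) For $y\in K_r$, the set $G(y)=\{z\in K_r:\langle\eta,z-y\rangle\le0,\ \forall\eta\in T(y)\}$ is weakly compact. Since $S_{LM}(K)=\emptyset$, Remark 2.1 shows that each convex combination of $y_1,\dots,y_m\in K_r$ lies in some $G(y_i)$. By Fan's lemma (Ref. 15), $S_M(K_r)=\bigcap_yG(y)$ is nonempty. An element of norm less than $r$ would belong to $S_{LM}(K)$.

(ii) Clearly $v\in K^\infty$. Dividing $\langle\eta,x_k-y\rangle\le0$ by $r_k$ gives $v\in R(K)$. If $-v\in R(K)$, then $x_k'=x_k-r_kv$ lies in $K$ and satisfies the same Minty inequalities as $x_k$. By (i), $\|x'_k\|\ge r_k$. Since $x_k'/r_k\rightharpoonup0$, the assertion follows. □

A set $C$ is *weakly locally bounded at $x$* if it meets some weak neighborhood of $x$ in a bounded set. A sequence is *thin* if the functionals which are bounded on it separate the points of its closed linear span. The next two lemmas will be used to build feasible sets without solutions.

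**Lemma 2.2** Suppose that none of the sets $C_1,C_2,\dots$ is weakly locally bounded at $x$. Then $w_n\in C_n$ can be chosen successively so that $(w_n-x)$ is thin. At each step one may prescribe a lower bound for $\|w_n-x\|$ and a weak neighborhood of $x$ containing $w_n$, both depending on the earlier choices.

**Proof.** After choosing $w_n$, take a finite set $\Phi_n$ of unit functionals such that $\max_{f\in\Phi_n}|\langle f,u\rangle|\ge\|u\|/2$ on the span of $w_1-x,\dots,w_n-x$. Require in addition that $|\langle f,w_m-x\rangle|\le1$ for $f\in\Phi_n$ and $m>n$. This adds finitely many conditions at each step. Every element of $\Phi=\bigcup_n\Phi_n$ is bounded on the sequence, and $\sup_{f\in\Phi}|\langle f,u\rangle|\ge\|u\|/2$ on its closed span. □

**Lemma 2.3** Let $(u_n)_{n\ge1}$ be thin with $\|u_n\|\to\infty$, and put $u_0=0$. Let $E$ be bounded and $\emptyset\ne G_n\subseteq u_n+E$ for $n\ge0$. Let $h:X\to\mathbb R$ be continuous and concave, with $c_n=\inf_{G_n}h>0$ for all $n$. Then there is an infinite index set $I\ni0$ such that

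$$C=\overline{\operatorname{conv}}\bigcup_{n\in I}G_n$$

contains no ray and $h>0$ on $C$.

**Proof.** By the uniform boundedness principle, there are $\varphi\in X^*$ and an infinite set $I\ni 0$ such that $\langle\varphi,u_n\rangle\to+\infty$ along $I$. Hence the finite numbers $\inf_{G_n}\varphi$ tend to $+\infty$ along $I$.

Let $y\in C$ be the limit of convex combinations $y_k$ of points of these sets. Since $\langle\varphi,y_k\rangle$ is bounded, there is $N$ such that every $y_k$ has at least half of its weight on the sets $G_n$ with $n\le N$. By concavity, $h(y_k)\ge\frac12\min_{n\le N}c_n$. Thus $h(y)>0$.

Let $v\in C^\infty$. A functional which is bounded on $(u_n)$ is bounded on $C$, so it vanishes at $v$. Applied to the functionals which vanish on all $u_n$, this shows that $v$ lies in their closed span. Thinness then gives $v=0$. □

## 3 The Ray Test on Thick Sets

For $x\in D$, $\xi\in T(x)$ and $n\in\mathbb N$, define

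$$U=\{y\in D:\langle\xi,y-x\rangle>0\},$$
$$U_n=\{y\in D\cap B(x,n):\langle\xi,y-x\rangle\ge1/n\},$$
$$P_n=\{z\in D:\ \langle\eta,z-y\rangle\le0,\ \forall y\in U_n,\ \forall\eta\in T(y)\}.$$

The sets $U_n$ increase to $U$. The sets $P_n$ are closed, convex and decreasing, and they contain $x$ by quasimonotonicity. They take the place of a sublevel set through $x$. We call the pair $(x,\xi)$ *active* if $U\neq\emptyset$, and we consider the condition:

**(W)** For every active pair $(x,\xi)$, some $P_n$ is weakly locally bounded at $x$.

**Remark 3.1** If $x_0\in K\setminus S(K)$, there are active pairs $(x,\xi)$ with $x\in K$ arbitrarily close to $x_0$. Indeed, there are points $x_1\in K$ arbitrarily close to $x_0$ such that all elements of $T(x_0)$ are negative at $x_1-x_0$. Upper sign-continuity gives $x\in(x_0,x_1)$ and $\xi\in T(x)$ with $\langle\xi,x_1-x_0\rangle<0$. Then $x_0\in U$.

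Condition (W) is weaker than the usual assumption on the barrier cone.

**Proposition 3.1** Suppose that for each active pair there is a finite-dimensional subspace $F\subseteq X^*$ such that the convex cone generated by $T(U)$, $\operatorname{bar}D$ and $F$ has interior points. Then (W) holds. In particular, (W) holds if $\dim X<\infty$ or if $\operatorname{bar}D$ has interior points.

**Proof.** After adding an interior point to $F$, the cone is $X^*$. If (W) fails at the pair, take $w_n\in P_n$ with $\|w_n\|\to\infty$ such that each element of $F$ is bounded on $(w_n)$. Every generator of the cone is bounded above on $(w_n)$. This contradicts the uniform boundedness principle. □

The sets $P_n$ are defined by values of $T$ at points which need not lie in $K$, whereas (2) involves only points of $K$. The next lemma bridges this gap.

**Lemma 3.1** Let $(x,\xi)$ be an active pair such that $D\cap B(x,\delta)\subseteq K$ and $U\cap S_{LM}(K)=\emptyset$. If $K$ has an escaping sequence $(x_k)$, then no $P_n$ is weakly locally bounded at $x$.

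**Proof.** Fix $n$ and $t>0$. Put $\theta=\min\{1/4,\delta/(2n)\}$ and define $q_k$ by (3). Let $k$ be so large that $\sigma_k\le1/2$, $|\langle\xi,q_k-x\rangle|<\theta/n$, and (2) holds with $r=\|x\|+t+n+1$. For $y\in U_n$, put

$$z=(1-\theta)q_k+\theta y=\alpha x+\theta y+\beta x_k,\tag{4}$$

where $\alpha=(1-\theta)(1-\sigma_k)$ and $\beta=(1-\theta)\sigma_k\le1/2$. The point $z$ is a convex combination of $x_k$ and

$$x+\frac{\theta}{1-\beta}(y-x)\in D\cap B(x,\delta).$$

Hence $z\in K$. Also, $\|z\|<r$ and $\langle\xi,z-x\rangle>0$.

Suppose that $\langle\eta,q_k-y\rangle>0$ for some $\eta\in T(y)$. Then $\langle\eta,z-y\rangle>0$. Inequality (1) now holds for the points $x$ and $y$ by quasimonotonicity, and for the point $x_k$ by (2). Remark 2.1 gives $z\in U\cap S_{LM}(K)$, a contradiction.

Thus $q_k\in P_n$ for all large $k$. Since $q_k\rightharpoonup x$, $\|q_k-x\|=t$ and $t$ is arbitrary, the lemma follows. □

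**Proposition 3.2** Let (W) hold, let $K$ be thick, and let $S(K)=\emptyset$. If $r_k\to\infty$, $x_k\in S_M(K_{r_k})$ and $x_k/r_k\rightharpoonup v$, then $v\in R(K)$ and $-v\notin R(K)$.

**Proof.** By thickness and Remark 3.1, there is an active pair $(x,\xi)$ with $D\cap B(x,\delta)\subseteq K$ for some $\delta>0$. By (W) and Lemma 3.1, $K$ has no escaping sequence. Now apply Lemma 2.1(ii). □

As explained in Ref. 3, nodes can be added to a quasimonotone map at will, so a converse needs some hypothesis. We will use either of the following:

**(H1)** $S(D)\subseteq S_M(D)$.

**(H2)** $T$ has no nodes and $D$ has an inner point.

Hypothesis (H1) holds for all pseudomonotone maps. It also holds for single-valued hemicontinuous maps without nodes, by the proof of Proposition 3.1 in Ref. 3.

**Theorem 3.1** Consider the statements:

(a) condition (W) holds;

(b) the ray test is valid on every thick set $K\subseteq D$;

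(c) $S(K)\ne\emptyset$ for every thick set $K\subseteq D$ which contains no ray.

Then (a) ⇒ (b) ⇒ (c). Under (H1) or (H2), the three statements are equivalent.

**Proof.** Lemma 2.1(i), reflexivity and Proposition 3.2 give (a) ⇒ (b). If $K$ contains no ray, then $R(K)=\{0\}$, so (b) ⇒ (c).

Assume (H1) or (H2), and suppose that (W) fails at the active pair $(x,\xi)$. We construct a set which violates (c).

*Step 1: A region without solutions of the problem on $D$.* We claim that there are $e\in D$ and $\zeta\in T(e)$ such that

$$h(y)=\min\{\langle\xi,y-x\rangle,\langle\zeta,y-e\rangle\},\qquad O=\{y\in D:h(y)>0\}$$

satisfy

$$h(e)=0,\qquad O\ne\emptyset,\qquad O\cap S(D)=\emptyset.\tag{5}$$

Under (H1), take $(e,\zeta)=(x,\xi)$.

Under (H2), a proper convex combination of an inner point and a point of $D$ is inner. So we can choose an inner point $e\in U$, and then any $\zeta\in T(e)$. Since $\zeta$ is not constant on $D$, there is $z\in D$ with $\langle\zeta,z-e\rangle>0$. The points of $(e,z)$ near $e$ belong to $O$. Now let $y\in S(D)$, with corresponding $\eta\in T(y)$. Since $\eta$ is not constant on $D$ and $e$ is inner, $\langle\eta,e-y\rangle>0$. Hence $\langle\zeta,e-y\rangle\ge0$, so $y\notin O$. This proves (5).

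*Step 2: The feasible set.* Translate so that $e=0$. Fix $e'\in O$, and choose $\delta>0$ so that $h$ has a positive infimum on $G_0=D\cap B(e',\delta)$. By Lemma 2.2, there are $w_n\in P_n$ such that $\|w_n-x\|\ge n^3$, $(w_n-x)$ is thin, and $h(w_n)$ is bounded. Put

$$A=\{a\in D\cap B(0,1):h(a)\ge0\},\qquad p_n=\frac{e'}{n}+\frac{w_n}{n^2},\qquad G_n=\tfrac12A+p_n .$$

For $n\ge3$, each point of $G_n$ is a convex combination of a point of $A$ and the points $e',w_n,0$. Hence $G_n\subseteq D$ and

$$\inf_{G_n}h\ge \frac{h(e')}{n}+\frac{h(w_n)}{n^2},$$

which is positive for large $n$. Discard the remaining indices $n\ge1$, and apply Lemma 2.3 with $u_n=(w_n-x)/n^2$. We obtain a closed convex set $K\subseteq O$ without rays, which contains $G_0$ and infinitely many $G_n$. It is thick because it contains $G_0$.

*Step 3: There is no solution on $K$.* Suppose that $y\in K$ and $\eta\in T(y)$ satisfy $\langle\eta,z-y\rangle\ge0$ for all $z\in K$. Since $y\in U_n$ for large $n$, we have $\langle\eta,w_n\rangle\le\langle\eta,y\rangle$ for these $n$. Thus $\limsup_n\langle\eta,p_n\rangle\le0$. Testing with $z=a/2+p_n$ gives

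$$\tfrac12\langle\eta,a\rangle\ge\langle\eta,y\rangle,\qquad\forall a\in A.$$

On the other hand, $\langle\zeta,y\rangle>0$ implies $\langle\eta,y\rangle\ge0$. As $0\in A$, it follows that $\langle\eta,y\rangle=0$ and $\eta\ge0$ on $A$.

Every point of $O$ has a positive multiple in $A$. Therefore $\langle\eta,z-y\rangle\ge0$ for all $z\in O$. Since $O$ is a neighborhood of $y$ in $D$, this inequality extends to all $z\in D$. Thus $y\in O\cap S(D)$, contradicting (5). □

For pseudomonotone maps, (W) is also the exact condition for the full statement of Crouzeix' theorem. We exclude only the case in which every point of $D$ is a solution.

**Theorem 3.2** Let $T$ be pseudomonotone with $S(D)\ne D$. Then (W) holds if and only if, for every thick set $K$,

$$S(K)\text{ is nonempty and bounded}\iff R(K)=\{0\}.$$

**Proof.** The "if" part follows from Theorem 3.1. Assume (W). Since $S(K)=S_M(K)$, we have $S(K)+R(K)\subseteq S(K)$, which gives the implication from left to right.

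Let $R(K)=\{0\}$. Then $S(K)\neq\emptyset$ by Theorem 3.1. Suppose that $x_k\in S(K)$ and $\|x_k\|\to\infty$. Every weak subsequential limit of $x_k/\|x_k\|$ lies in $R(K)$, so $(x_k)$ is escaping. Let $x_0$ be an interior point of $K$ relative to $D$.

If $x_0\notin S(K)$, take an active pair $(x,\xi)$ with $x$ close to $x_0$. As $x\in K$, the set $U$ misses $S_M(K)=S_{LM}(K)$. Then Lemma 3.1 contradicts (W).

If $x_0\in S(K)$, we claim that $x_k\in S_M(D)$. Otherwise $\langle\eta,x_k-y\rangle>0$ for some $y\in D$ and $\eta\in T(y)$. For small $\theta>0$ and $\beta<1$ close to $1$, the point

$$z=\beta x_k+(1-\beta)\big(x_0+\theta(y-x_0)\big)$$

lies in $K$ and satisfies $\langle\eta,z-y\rangle>0$. For $\zeta\in T(z)$ we get

$$\langle\zeta,z-y\rangle>0,\qquad\langle\zeta,z-x_0\rangle\ge0,\qquad\langle\zeta,z-x_k\rangle\ge0 .$$

Averaging gives $0>0$, which proves the claim.

Since $S(D)\ne D$, there is an active pair $(x,\xi)$. Each of its sets $P_n$ contains $x$ and all $x_k$. Hence it contains the points (3) for every $t$ and all large $k$. This again contradicts (W). □

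## 4 The Ray Test on Arbitrary Closed Convex Sets

In this section $D=X$ and $T$ is single-valued. A classical coercivity condition asks that

$$N(x)=\{z\in X:\langle T(z),z-x\rangle\le0\}$$

meet the feasible set in a bounded set, for some feasible $x$. We localize it as follows:

**(W')** For every $x$ with $T(x)\ne0$, the set $N(x)$ is weakly locally bounded at $x$.

The sufficiency of (W') is a standard recession argument. The point of the next theorem is its necessity.

**Theorem 4.1** Let $T:X\to X^*$ be pseudomonotone and hemicontinuous. The following are equivalent:

(a) condition (W') holds;

(b) the ray test is valid on every nonempty closed convex set;

(c) $S(K)\neq\emptyset$ for every nonempty closed convex set $K$ which contains no ray.

**Proof.** Suppose that the test fails on $K$. By Lemma 2.1 there is an escaping sequence $(x_k)$. Take $x\in K$; then $T(x)\ne0$. For every $t$ and large $k$, the points (3) lie in $K$, and (2) gives $\langle T(q_k),x_k-q_k\rangle\le0$. This means that $q_k\in N(x)$, so (W') fails. Thus (a) ⇒ (b), and (b) ⇒ (c) is clear.

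Now suppose that (W') fails at a point, which we take to be the origin. Put $\xi=T(0)$ and fix $p_0$ with $\langle\xi,p_0\rangle>0$. Whenever a point $p_m$ with $\langle\xi,p_m\rangle>0$ has been defined, hemicontinuity gives $s_m>0$ such that $y_m=-s_mp_m$ satisfies $\langle T(y_m),-y_m\rangle>0$.

Using Lemma 2.2, we choose a thin sequence $w_n\in N(0)$ with $\|w_n\|\ge n$. With the notation

$$g_n=T(w_n),\qquad p_n=\frac{p_0}{n}+\frac{w_n}{2},$$

we require that

$$\langle\xi,p_n\rangle>0,\qquad\langle g_m,p_n\rangle>0\quad(1\le m<n),\tag{6}$$
$$\langle T(y_m),w_n-y_m\rangle>0\quad(0\le m<n).\tag{7}$$

These inequalities hold for $w_n$ in a weak neighborhood of $0$, provided that $\langle g_m,p_0\rangle>0$ for $1\le m<n$. By (7) and pseudomonotonicity, $\langle g_n,w_n+s_mp_m\rangle>0$. Since $\langle g_n,w_n\rangle\le0$, we obtain

$$\langle g_n,p_m\rangle>0\qquad(0\le m<n).\tag{8}$$

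The case $m=0$ allows the induction to continue.

By (6) and (8), $\langle g_n,p_m-w_n\rangle>0$ for all $m\ne n$. This is also true for $m=n$, because $p_n-w_n=p_0/n-w_n/2$.

Apply Lemma 2.3 with $G_n=\{p_n\}$, $u_n=w_n/2$ and $h=\xi$. It gives a closed convex hull $K$ of infinitely many $p_n$, without rays, on which $\xi>0$. Let $y\in K$. Since $\langle g_n,y-w_n\rangle\ge0$ and $\langle\xi,y\rangle>0$, pseudomonotonicity yields

$$\langle T(y),w_n\rangle\le\langle T(y),y\rangle,\qquad\langle T(y),y\rangle>0 .$$

Therefore

$$\limsup_n\langle T(y),p_n-y\rangle\le-\tfrac12\langle T(y),y\rangle<0 .$$

So $S(K)=\emptyset$, and (c) fails. □

## 5 Monotone Maps

For monotone maps, (W) can be read off from the range. Let $Q$ be the set of $p\in X^*$ for which the VIP with map $T-p$ has a solution on $D$. Equivalently, $Q$ is the range of $T+N_D$, where $N_D$ is the normal cone map.

**Theorem 5.1** Let $T$ be monotone and upper hemicontinuous. The following are equivalent:

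(a) for every $p\in X^*$, the ray test for $T-p$ is valid on every thick set;

(b) $Q+F$ has interior points for some finite-dimensional subspace $F$;

(c) $\operatorname{conv}T(D)+\operatorname{bar}D+F$ has interior points for some finite-dimensional subspace $F$.

**Proof.** By Theorem 3.1, (a) says that every $T-p$ satisfies (W). All three statements are unchanged when a constant is added to $T$.

(a) ⇒ (b). If $D$ is a singleton, then $Q=X^*$. Otherwise, after adding a constant, there is an active pair $(x,\xi)$. By (W), there are $n$, $M>0$ and functionals $f_1=\xi,f_2,\dots,f_m$ such that

$$P_n\cap W\subseteq B(x,M),\qquad W=\{z\in X:|\langle f_i,z-x\rangle|\le1,\ i\le m\}.$$

Put $K=D\cap W$. We claim that $T-p$ has a solution on $K$ for all $p$ near $\xi$.

If not, Lemma 2.1 gives $p_k\to\xi$ and Minty solutions $x_k$ for $T-p_k$ on $K_k$, with $\|x_k\|=k$. Fix $t>M$ and define $q_k$ by (3). For $y\in U_n$, define $\theta$ and $z$ as in (4). For large $k$ we have $z\in K_k$ for all such $y$. If $\eta\in T(y)$ and $\zeta\in T(z)$, monotonicity gives

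$$\alpha\langle\xi-p_k,z-x\rangle+\theta\langle\eta-p_k,z-y\rangle\le\beta\langle\zeta-p_k,x_k-z\rangle\le0 .$$

The points $y$ and $z$ remain bounded, and $z-y=(1-\theta)(q_k-y)$. Hence, uniformly in $y$ and $\eta$,

$$\langle\eta,q_k-y\rangle\le\langle\xi,q_k-y\rangle+o(1)\le\sigma_k-1/n+o(1).$$

Thus $q_k\in P_n\cap W$ for large $k$, although $\|q_k-x\|>M$. This proves the claim.

Let $F$ be the span of the $f_i$. Since $D$ meets the interior of $W$, we have $N_K=N_D+N_W\subseteq N_D+F$ on $K$. So $Q+F$ contains a neighborhood of $\xi$.

(b) ⇒ (c). This follows from $Q\subseteq T(D)+\operatorname{bar}D$.

(c) ⇒ (a). It suffices to prove (W) for $T$. Enlarge $F$ so that the set in (c) is a neighborhood of $0$. Suppose that (W) fails at $(x,\xi)$, and fix $x_1\in U$ and $\xi_1\in T(x_1)$. Since $P_n$ is convex and contains $x$, there are $w_n\in P_n$ with $\|w_n-x\|=\sqrt n$ and

$$\langle f,w_n-x\rangle\to0,\qquad\forall f\in F\cup\{\xi,\xi_1\}.$$

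Let $y\in D$ and $\eta\in T(y)$. Choose $\alpha,\theta>0$ with $2\alpha+\theta=1$ and $\alpha\langle\xi,x_1-x\rangle+\theta\langle\xi,y-x\rangle>0$. Then $z_n=\alpha x_1+\theta y+\alpha w_n$ belongs to $U_n$ for large $n$. For $\zeta_n\in T(z_n)$ we obtain

$$\alpha\langle\xi_1,z_n-x_1\rangle+\theta\langle\eta,z_n-y\rangle\le\alpha\langle\zeta_n,w_n-z_n\rangle\le0 .$$

The first term is bounded, so $\langle\eta,w_n\rangle$ is bounded above. The same is true for the elements of $\operatorname{bar}D$ and of $F$, hence for every functional. This contradicts $\|w_n\|\to\infty$. □

Thus solvability on $D$ for one small ball of right-hand sides validates the test for all right-hand sides and all thick sets.

**Corollary 5.1** Let $A:X\to X^*$ be a bounded monotone linear operator.

(i) The ray test is valid for all maps $A-p$ on all closed convex sets with interior points if and only if $A$ is Fredholm.

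(ii) It is valid for all maps $A-p$ on all nonempty closed convex sets if and only if $\langle Av,v\rangle\ge c\|v\|^2$, for some $c>0$, on a closed subspace $Y$ of finite codimension.

**Proof.** (i) Here $Q=A(X)$, so Theorem 5.1(b) says that the range has finite codimension. If $Av=0$, monotonicity gives $(A+A^*)v=0$, hence $A^*v=0$. So the kernel is then finite-dimensional too.

(ii) By Theorem 4.1, validity means that for every $f\ne0$ the set

$$N_f=\{w:\langle Aw,w\rangle+\langle f,w\rangle\le0\}$$

is weakly locally bounded at $0$.

Suppose that $Y$ exists, and let $\Pi$ be a bounded finite-rank projection with kernel $Y$. Since $\langle Aw,w\rangle^{1/2}$ is a continuous seminorm, $N_f$ is bounded in the weak neighborhood given by $\|\Pi w\|\le1$ and $|\langle f,w\rangle|\le1$.

Conversely, let $N_f$ be bounded in a basic weak neighborhood $W$ of $0$. Choose $w_0\in W$ with $\langle Aw_0,w_0\rangle+\langle f,w_0\rangle=-\gamma<0$. Let $Y$ be the common kernel of $f$, $(A+A^*)w_0$ and the functionals defining $W$. If $v\in Y$ and $\langle Av,v\rangle\le\gamma$, then $w_0+v\in N_f\cap W$. So these $v$ form a bounded set, as required. □

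A skew isomorphism of $\ell^2$ satisfies the condition in (i) but not the one in (ii). Hence thickness cannot be omitted in Theorem 3.1. On the set $\{x:|x_k|\le k\}$ of the Introduction, the VIP for such an operator is solvable for every right-hand side. Here the operator is not semicoercive and the barrier cone has empty interior.

## 6 Polynomial and Entire Maps

Again let $D=X$ and let $T$ be single-valued. We call $T$ *entire* if $T=\sum_{j\ge0}T_j$, where $T_j$ is a continuous $j$-homogeneous polynomial and $\|T_j\|^{1/j}\to0$. Continuous polynomials are entire. Consider the inf-sup condition:

**(IS)** There are $c>0$ and a closed subspace $Y$ of finite codimension such that

$$\sup_{\|x\|\le1}|\langle T(x),v\rangle|\ge c\|v\|,\qquad\forall v\in Y.$$

This condition involves only the unit ball and contains no information on signs. It says that the linear map $v\mapsto\langle T(\cdot),v\rangle$ is bounded below on $Y$.

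**Lemma 6.1** Let $E$ be any Banach space and let $G:E\to E^*$ be quasimonotone and entire. Let $G(e)\ne0$, $v\in E$ and $b=\langle G(\cdot),v\rangle$.

(i) If $b(e)=0$ and $b\le0$ near $e$, then $b\equiv0$.

(ii) If $b\equiv0$, then $G(e+tv)$ is a positive multiple of $G(e)$ for all $t$ outside a discrete set.

**Proof.** In both cases $b(e)=0$. If $\langle G(e),u\rangle>0$, quasimonotonicity gives

$$\langle G(e+tv+\varepsilon u),tv+\varepsilon u\rangle\ge0,\qquad t\in\mathbb R,\ \varepsilon>0.\tag{9}$$

By analyticity, $G(e+tv)\ne0$ outside a discrete set.

(i) Suppose that $b(y_0)\ne0$. By restricting arguments and functionals to the span of $e,v,u,y_0$, we may assume that $\dim E<\infty$. Letting $\varepsilon\to0$ in (9) gives $b(e+tv)\ge0$ for $t>0$. Thus $b(e+tv)=0$ for small $t>0$, and hence for all real $t$.

Choose $t_k\to-\infty$ such that $G(e+t_kv)/\|G(e+t_kv)\|$ converges to a unit functional $\omega$. If $b(y)<0$, then $\langle G(y),e+t_kv-y\rangle>0$ for large $k$. It follows that $\langle G(e+t_kv),e-y\rangle\ge0$, so $\langle\omega,e-y\rangle\ge0$. Since $b\not\equiv0$, such points $y$ are dense in a neighborhood of $e$. This forces $\omega=0$, a contradiction.

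(ii) Divide (9) by $\varepsilon$ and let $\varepsilon\to0$. We find that $G(e+tv)$ is nonnegative wherever $G(e)$ is positive. Hence it is a nonnegative multiple of $G(e)$. □

We apply the lemma in the ultrapower $\hat X$ of $X$ along a free ultrafilter on $\mathbb N$ (Ref. 16). The ultrapower of $X^*$ embeds isometrically in $\hat X^*$. The formula $\hat T[x_k]=[T(x_k)]$ defines an entire map, because the series of $T$ converges uniformly on bounded sets. Passing to the limit in the definition shows that $\hat T$ is quasimonotone.

**Theorem 6.1** Let $T\not\equiv0$ be quasimonotone and entire. Then (W) is equivalent to (IS). Moreover, if $\operatorname{span}T(X)+F=X^*$ with $\dim F<\infty$, then (IS) holds with $Y$ equal to the annihilator of $F$.

**Proof.** Assume (IS), and suppose that (W) fails at $(x,T(x))$. Choose $e\in U$ with $T(e)\ne0$. Take $w_n\in P_n$ with $\|w_n\|\to\infty$, such that $T(e)$ and the functionals defining $Y$ are bounded on $(w_n)$. Put

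$$v_n=\frac{w_n-x}{\|w_n-x\|},\qquad v=[v_n],\qquad b=\langle\hat T(\cdot),v\rangle .$$

Then $b(e)=0$. A fixed ball around $e$ lies in $U_n$ for all large $n$, and for $y_n$ in this ball

$$\langle T(y_n),w_n-x\rangle\le\langle T(y_n),y_n-x\rangle=O(1).$$

Hence $b\le0$ near $e$ in $\hat X$, and Lemma 6.1(i) gives $b\equiv0$. But $\operatorname{dist}(v_n,Y)\to0$, so (IS) provides $z_n\in B(0,1)$ with $|b([z_n])|\ge c$. This is a contradiction.

Conversely, assume (W) and let $\xi=T(x)\ne0$. There are $n$, $M>0$ and a closed subspace $Y\subseteq\ker\xi$ of finite codimension such that $P_n\cap(x+Y)\subseteq B(x,M)$. Suppose that (IS) fails for this $Y$. Then there are unit vectors $v_k\in Y$ such that $\langle\hat T(\cdot),[v_k]\rangle$ vanishes on the unit ball of $\hat X$, hence everywhere.

By Lemma 6.1(ii), there are $t>M$, $\lambda>0$ and $k$ such that $q=x+tv_k$ satisfies

$$\|T(q)-\lambda\xi\|<\frac{\lambda}{n(n+t)} .$$

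For $y\in U_n$ this gives $\langle T(q),y-q\rangle>0$, hence $\langle T(y),y-q\rangle\ge0$. Thus $q\in P_n\cap(x+Y)$, which contradicts $t>M$.

For the last assertion, suppose that (IS) fails on the annihilator of $F$. As above, we find unit vectors $v_k$ in this annihilator with $\langle\hat T(\cdot),[v_k]\rangle\equiv0$. So for every $j$ there is $k_j$ such that $|\langle T(x),v_{k_j}\rangle|\le1/j$ on $B(0,j)$. Every element of $\operatorname{span}T(X)+F$ is then bounded on the unbounded sequence $(jv_{k_j})$. This is impossible. □

We obtain a theorem of the alternative without compactness or coercivity assumptions.

**Corollary 6.1** Let $T$ be quasimonotone and entire, and let (IS) hold.

(i) Either $T$ has a zero, or there is $v$ with $\langle T(x),v\rangle<0$ for all $x\in X$.

(ii) If $Y=X$ and $K$ has interior points, then either $S(K)\neq\emptyset$, or there is $v\in K^\infty$ with $\langle T(x),v\rangle<0$ for all $x\in\operatorname{int}K$.

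**Proof.** In (i), put $K=X$. Suppose that $S(K)=\emptyset$, so that $T$ has no zero in $K$. Theorem 6.1, Lemma 2.1(i) and Proposition 3.2 give $v\in R(K)$ with $-v\notin R(K)$. The function $\langle T(\cdot),v\rangle$ is not identically zero: in (i) because $-v\notin R(X)$, and in (ii) by (IS). By Lemma 6.1(i), it has no zero in $\operatorname{int}K$. □

For linear maps, the next result is the monotone case of the Banach-Nečas-Babuška theorem (Ref. 17). For gradients in finite dimensions, a related decomposition of convex polynomials is given in Ref. 18.

**Theorem 6.2** Let $T:X\to X^*$ be a monotone continuous polynomial with $T(0)=0$. The following are equivalent:

(a) $T$ is bijective;

(b) the linear span of $T(X)$ is $X^*$;

(c) condition (IS) holds with $Y=X$.

**Proof.** Clearly (a) ⇒ (b), and (b) ⇒ (c) by Theorem 6.1. Assume (c). Let $v\ne0$ and $b=\langle T(\cdot),v\rangle$.

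Suppose first that $b$ is constant on a line $x+\mathbb Rv$. Monotonicity gives, for all $u\in X$ and $t\in\mathbb R$,

$$\langle T(x+tv),u\rangle\le\langle T(x+u),u\rangle-t\big(b(x+u)-b(x)\big).$$

Using both $u$ and $-u$, we see that the polynomial on the left has degree at most one in $t$. So $T(x+tv)=T(x)+ta$ for some $a\in X^*$. Comparing slopes gives $b(x+u)-b(x)=-\langle a,u\rangle$. Since $b(0)=0$, and $b\not\equiv0$ by (c), we conclude that

$$T(x+tv)=T(x)+ta,\qquad b=-\langle a,\cdot\rangle,\qquad a\ne0.\tag{10}$$

If $T(x)=T(x+v)$ with $v\neq0$, the nondecreasing polynomial $t\mapsto b(x+tv)$ is constant. This contradicts (10). So $T$ is injective.

Suppose that $p\notin T(X)$. The map $T-p$ satisfies (IS) with $Y=\ker p$. By Corollary 6.1(i), there is $v\neq0$ with $b<\langle p,v\rangle$ on $X$. The nondecreasing polynomial $t\mapsto b(tv)$ is bounded above, hence constant. By (10), $b$ is a nonzero linear functional, which cannot be bounded above. So $T$ is surjective. □

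**Example 6.1** Lipschitz continuity cannot replace analyticity in Theorem 6.1. Let $T(x)=x^+$ on $\ell^2$. This map is monotone, and each $T-p$ satisfies (IS) with $Y=\ker p$ and $c=1/\sqrt2$. Its range is $\ell^2_+$.

If $\ell^2_++F$ had interior points, it would equal $\ell^2$ for a larger finite-dimensional $F$. Let $(e_n)$ be the standard basis, and choose $t_n\to\infty$ so that each element of $F$ is bounded on $(t_ne_n)$. Every functional would then be bounded below on this unbounded sequence, which is impossible. By Theorem 5.1, (W) fails for some $T-p$.

## 7 Exceptional Families of Elements

Let $X$ be a Hilbert space and let $K$ be a closed convex cone with dual cone $K^*$. Then $S(K)$ is the solution set of the complementarity problem (CP). A family $(x_r)_{r>0}\subseteq K$ is *exceptional* if $\|x_r\|\to\infty$ as $r\to\infty$, and there are $\mu_r>0$ and $\xi_r\in T(x_r)$ such that

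$$u_r=\mu_rx_r+\xi_r\in K^*,\qquad\langle u_r,x_r\rangle=0 .$$

Under our standing assumptions, an unsolvable CP has such a family (Ref. 3, Corollary 5.1). Condition (W) turns the family into a ray.

**Corollary 7.1** Let (W) hold and let the cone $K$ be thick, for instance $K=D$. Suppose that the CP has no solution. Then, for every exceptional family, each weak limit $v$ of $x_{r_k}/\|x_{r_k}\|$ with $r_k\to\infty$ satisfies

$$v\in K\setminus\{0\},\qquad\langle\eta,v\rangle\le0,\quad\forall\eta\in T(K).$$

**Proof.** If $y\in K$, $\|y\|\le\|x_r\|$ and $y\ne x_r$, then

$$\langle\xi_r,y-x_r\rangle=\langle u_r,y\rangle+\mu_r\big(\|x_r\|^2-\langle x_r,y\rangle\big)>0 .$$

By quasimonotonicity, $x_r\in S_M(K_{\|x_r\|})$. Now apply Proposition 3.2. □

In particular, under (W), the CP on a thick cone is solvable as soon as one element of $\operatorname{conv}T(K)$ is positive on $K\setminus\{0\}$. No interior point of $K$ or of $K^*$ is needed, so this applies to $K=D=L^2_+$.
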